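\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Q{\mathbb Q}
\def\cale{{\cal E}}
\def\calh{{\cal H}}
\def\calv{{\cal V}}
\def\one{{\bf 1}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Hamilton Jacobi equations in infinite dimensions under partial smoothing:
the quadratic exponent is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Hamilton Jacobi equations in a Hilbert space, driven by an Ornstein-Uhlenbeck semigroup
which regularizes in the directions of the noise at an integrable rate. If the Hamiltonian is $C^1$
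and its gradient grows at most linearly, every bounded uniformly continuous final condition gives a
unique mild solution. We show that, with no convexity assumption, no higher power is allowed. For
every $p>2$ we construct a semigroup with smoothing rate $t^{-1/2}$, a $C^1$ Hamiltonian $\psi(z)$
with $|\nabla\psi(z)|\le C(1+|z|^{p-1})$, and a bounded uniformly continuous final condition for
which no mild solution exists, even locally in time. In this example the solution obtained by
approximating the final condition can violate any prescribed modulus of continuity in the directions
of the noise.
\end{abstract}

\section{Introduction}

This paper deals with the semilinear Kolmogorov equation
\begin{equation}\label{pde}
\left\{\begin{array}{l}
\frac{\partial v}{\partial t}(t,x)+{\cal L}v(t,x)+\psi(\nabla^Bv(t,x))=0,
\qquad t\in[0,T],\ x\in H,\\[2pt]
v(T,x)=\phi(x),
\end{array}\right.
\end{equation}
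in a Hilbert space $H$. Here $\cal L$ is the generator of the transition semigroup $P_t$ of the
Ornstein-Uhlenbeck process
\begin{equation}\label{ou}
dX_t=AX_t\,dt+B\,dW_t,
\end{equation}
and $\nabla^B=B^*\nabla$ is the gradient in the directions of the noise. For nonsmooth $\phi$, the
theory of (\ref{pde}) rests on the partial smoothing property
\begin{equation}\label{smooth}
|\nabla^BP_t\phi(x)|\le c_0\,t^{-\alpha}\|\phi\|_\infty,\qquad \alpha<1.
\end{equation}
We ask whether the nonlinear equation inherits this property when
\begin{equation}\label{growth}
|\nabla\psi(z)|\le C(1+|z|^{p-1}).
\end{equation}

For Lipschitz continuous $\psi$ it does, see \cite{Mas05}. Superquadratic Hamiltonians are treated in
\cite{Go} for strong Feller semigroups, and in \cite{Mas12} and \cite{MaRi} under (\ref{smooth}). In
these results $\phi$ is Lipschitz or locally Lipschitz continuous, so the gradient bound comes from
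the final condition. Continuous final conditions are reached in \cite{Mas12} for $p=2$, when
$B=\sqrt Q$ commutes with $A$. The quadratic theory is developed further, by Bismut-Elworthy formulas,
in \cite{Mas15} and \cite{AdBaMa}.

Finite dimensional results suggest that the restriction to $p=2$ is technical. Gradient bounds in
terms of $\|\phi\|_\infty$ hold for the Laplacian with any power of the gradient \cite{GiGuKe}, and
for convex superquadratic Hamiltonians and certain degenerate diffusions \cite{DeHuBa}. In the two
point method of \cite{AnCl}, a first order term which does not depend on $x$ cancels, whatever its
growth. The nonexistence example for superquadratic backward stochastic differential equations
(BSDEs) in \cite{DeHuBa} has a path dependent final value, and involves no smoothing assumption.

We prove that the restriction is necessary. Our main result, Theorem \ref{main}, gives for every $p>2$
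operators $A,B$ satisfying (\ref{smooth}) with $\alpha=1/2$, which is the rate of the commuting case,
and a $C^1$ Hamiltonian satisfying (\ref{growth}), for which the equation does not regularize. Given
any modulus of continuity $\omega$, there is a bounded uniformly continuous $\phi$ such that the limit
$v$ of the solutions with Lipschitz final conditions approximating $\phi$ satisfies
\[
\limsup_{\eta\to0}\frac{|v(0,B\eta)-v(0,0)|}{\omega(|\eta|)}=\infty ,
\]
and no mild solution exists on any interval $[t_0,T]$. On the other side, a short argument (Theorem
\ref{quad}) shows that for $p=2$ and bounded uniformly continuous $\phi$, property (\ref{smooth})
alone gives a mild solution, with no commutation. Hence $p=2$ is exactly the largest exponent for which
linear smoothing implies nonlinear smoothing. Our Hamiltonian comes from a zero-sum game, and we make
no claim about convex or concave superquadratic Hamiltonians.

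The idea is the following. We view $v$ as the value of a game between two players, Min and Max, and
$\phi$ as a referee who sees only the final state. If the referee could also read the state at early
times, the value could depend very steeply on the initial state. Property (\ref{smooth}) says that the
later noise hides this information from him. The players know it, though. We let Min report it, and
we let Max challenge a report and bet against the following ones. The noise is chosen so that a lie
cannot be absorbed by nonanticipating reports without losing the bets. Writing the reports needs large
drifts, which (\ref{growth}) allows only where the gradient is already large. We therefore use
infinitely many blocks, each of which sustains the large gradient needed by the next one.

Several ideas are borrowed. The link between zero-sum games and BSDEs is that of \cite{HaLe}, and
games were used to build a nonconvex counterexample in homogenization in \cite{Zi}. A weak referee
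helped by two competing players appears in \cite{FeKi}, the testing of reported randomness by betting
in \cite{ShVo}, and a hierarchy of memories resisting noise in \cite{Ga}. The weakness of
nonanticipating couplings for degenerate Gaussian diffusions is studied in \cite{BaKe}.

Section \ref{sprel} collects preliminaries. Section \ref{squad} proves uniqueness, and existence in
the quadratic case. Section \ref{sblock} states the main theorem and constructs one block. Section
\ref{sproof} assembles the blocks and concludes the proof.

\section{Preliminary results on the forward and backward equations}\label{sprel}

Let $H$ and $\Xi$ be real separable Hilbert spaces, and let $W$ be a cylindrical Wiener process in
$\Xi$ with its augmented filtration.

\begin{hypothesis}\label{hyp}
$A$ generates a strongly continuous semigroup in $H$, $B\in L(\Xi,H)$, and
$Q_t=\int_0^te^{sA}BB^*e^{sA^*}ds$ has finite trace. For some $\alpha<1$ and $c_0>0$,
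\begin{equation}\label{obs}
|B^*e^{tA^*}m|^2\le c_0^2\,t^{-2\alpha}\int_0^t|B^*e^{sA^*}m|^2ds,\qquad m\in H,\ 0<t\le T.
\end{equation}
\end{hypothesis}

Inequality (\ref{obs}) is the dual form of $\|Q_t^{-1/2}e^{tA}B\|\le c_0t^{-\alpha}$, which implies
(\ref{smooth}), see \cite{Mas05}. Conversely, (\ref{smooth}) applied to $\phi=\sin\<m,\cdot\>$ gives
(\ref{obs}) up to the constant.

Let $f(t,z)$ be deterministic and $K$-Lipschitz in $z$, with $f(\cdot,0)$ bounded, and let $\xi$ be a
bounded random variable. The BSDE
\[
Y_t=\xi+\int_t^Tf(s,Z_s)\,ds-\int_t^T\<Z_s,dW_s\>
\]
has a unique square integrable solution. We write $\cale[f;\xi]=Y_0$. We use two standard facts, see
\cite{ElPeQu} and \cite{FuTe}.

\medskip\noindent{\bf (B1)} Let $(Y,Z)$ and $(Y',Z')$ correspond to $(f,\xi)$ and $(f',\xi')$. Suppose
that
\[
f'(t,Z'_t)-f(t,Z_t)\le\<\gamma_t,Z'_t-Z_t\>+n_t
\]
with $\gamma,n$ bounded and predictable. Then $Y'-Y+\int_0^\cdot n_s\,ds$ is a submartingale under
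the Girsanov measure $\Q$ which gives $W$ the drift $\gamma$. The reverse inequality gives a
supermartingale. This yields the comparison theorem and the bounds
\begin{equation}\label{stab}
\begin{split}
|\cale[f;\xi]-\cale[f;\xi']|&\le\min\big\{\|\xi-\xi'\|_\infty,\ e^{TK^2/2}\|\xi-\xi'\|_{L^2}\big\},\\
|\cale[f;\xi']-\cale[f';\xi']|&\le\Big\|\int_0^T|f-f'|(t,Z'_t)\,dt\Big\|_\infty .
\end{split}
\end{equation}

\noindent{\bf (B2)} Let $\xi$ be a bounded function of finitely many vector valued Wiener integrals
$\int_0^T\beta_i(t)\,dW_t$, which is $\Lambda_i$-Lipschitz in the $i$-th one. Then
$Z_t=\sum_i\beta_i(t)^*p^i_t$ with $|p^i_t|\le\Lambda_i$. For $C^1$ data, $p^i_t$ is the conditional
expectation of the $i$-th gradient under the measure with drift $\nabla_zf(t,Z_t)$. The general case
follows by approximation.

\medskip
We also use the inf-sup convolutions of \cite{LaLi}. They approximate uniformly any Lipschitz, or
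bounded uniformly continuous, function on a Hilbert space by $C^{1,1}$ functions. They preserve
Lipschitz constants. If a Lipschitz function vanishes on a ball, they eventually vanish on the ball of
half the radius.

\section{The semilinear Kolmogorov equation: uniqueness, and the quadratic case}\label{squad}

In this section Hypothesis \ref{hyp} holds, and $\psi\in C^1(\Xi)$ satisfies (\ref{growth}).

\begin{definition}\label{def}
A mild solution of (\ref{pde}) on $[t_0,T]$ is a function $v\in C_b([t_0,T]\times H)$ with
$v(T,\cdot)=\phi$ such that, for every $T'<T$, the gradient $\nabla^Bv$ exists and is bounded and
weakly continuous on $[t_0,T']\times H$, and
\[
v(t,\cdot)=P_{T'-t}v(T',\cdot)+\int_t^{T'}P_{s-t}\big[\psi(\nabla^Bv(s,\cdot))\big]ds,
\qquad t_0\le t\le T'.
\]
\end{definition}

No bound on $\nabla^Bv$ is required near $T$, so this class contains the mild solutions of
\cite{Mas12}. If $X$ solves (\ref{ou}) with $X_t=x$, the pair $(v(s,X_s),\nabla^Bv(s,X_s))$ solves
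the BSDE with generator $\psi$ on each $[t,T']$. This follows from the stochastic Fubini theorem and
the identity
$f(X_r)=P_{r-t}f(x)+\int_t^r\<\nabla^BP_{r-s}f(X_s),dW_s\>$, valid for bounded Borel $f$.

If $\phi$ is bounded and Lipschitz, (B2) bounds $Z$ independently of the generator. By truncating
$\psi$, the BSDE with data $\psi$ and $\phi(X_T)$ then has a unique solution with bounded $Z$, see
\cite[Lemma 3.2]{MaRi}. We set $v^\phi(t,x)=Y_t$. By (\ref{stab}),
$\|v^\phi-v^{\phi'}\|_\infty\le\|\phi-\phi'\|_\infty$. So $v^\phi$ is defined, by continuity, for every
$\phi$ in the space $UC_b(H)$ of bounded uniformly continuous functions.

\begin{proposition}\label{uniq}
If $\phi\in UC_b(H)$, every mild solution on $[t_0,T]$ coincides there with $v^\phi$.
\end{proposition}

\begin{proof}
Let $(Y,Z)$ be associated with a mild solution and the initial point $(t,x)$. Let $(Y',Z')$ be
associated with a bounded Lipschitz $\phi'$. Choose $\gamma$ with the direction of $Z-Z'$ as follows.
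Where $|Z-Z'|\le1$, $|\gamma|$ is a Lipschitz constant of $\psi$ on the ball of radius
$\|Z'\|_\infty+1$. Elsewhere $|\gamma|=2|\psi(Z)-\psi(Z')|$.

The drift $\gamma$ is bounded on each $[t,T']$. The corresponding Girsanov measures are consistent, so
they define a measure $\Q$ on the canonical space of paths on $[t,T)$. Under $\Q$ the bounded process
$Y-Y'$ has drift at least $\frac12|\gamma|1_{\{|Z-Z'|>1\}}$. Hence it is a submartingale and
$\E^\Q\int_t^T|\gamma_s|ds<\infty$. It follows that $X_s$ converges in $\Q$-probability as
$s\uparrow T$. By continuity at time $T$, we get $Y_t-Y'_t\le\|\phi-\phi'\|_\infty$. The opposite
drift gives the opposite inequality. Finally let $\phi'\to\phi$.
\end{proof}

The next proof modifies that of \cite[Theorem 4.1]{Mas12}. We apply (\ref{obs}) to the mean of $Z$
instead of using commutation.

\begin{theorem}\label{quad}
If $p=2$ and $\phi\in UC_b(H)$, then $v^\phi$ is the unique mild solution of (\ref{pde}) on $[0,T]$.
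Moreover $|\nabla^Bv^\phi(t,x)|\le C(T-t)^{-\alpha}$, where $C$ depends on $\phi$ only through
$\|\phi\|_\infty$.
\end{theorem}

\begin{proof}
First let $\phi\in C^{1,1}_b(H)$. By \cite{FuTe}, applied with $\psi$ truncated, $v^\phi$ is a mild
solution and $\nabla^Bv^\phi(t,x)=B^*e^{(T-t)A^*}m$. Here $m=\E^\Q\nabla\phi(X_T)$ and $\Q$ has drift
$\nabla\psi(Z)$. By (B2), $\E^\Q Z_s=B^*e^{(T-s)A^*}m$. So (\ref{obs}) gives
\[
|\nabla^Bv^\phi(t,x)|^2\le c_0^2(T-t)^{-2\alpha}\,\E^\Q\int_t^T|Z_s|^2ds .
\]
Under $\Q$ the drift of $Y$ is bounded by $C(1+|Z|^2)$, and $|Y|\le\|\phi\|_\infty+T|\psi(0)|$.
It\^o's formula for $e^{\lambda Y}$, with $\lambda$ large, bounds the last expectation in terms of
$\|\phi\|_\infty$.

Now let $\phi_n\in C_b^{1,1}(H)$ converge uniformly to $\phi$. On $[0,T']$ the gradients stay in a
fixed ball, where $\psi$ is Lipschitz. By (\ref{smooth}) and the singular Gronwall lemma,
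\[
|\nabla^B(v^{\phi_n}-v^{\phi_k})(t,x)|\le C_{T'}(T'-t)^{-\alpha}\|\phi_n-\phi_k\|_\infty .
\]
As $T'<T$ is arbitrary, we can pass to the limit in Definition \ref{def}. Uniqueness is Proposition
\ref{uniq}.
\end{proof}

\section{The superquadratic case: construction of a block}\label{sblock}

From now on $T=1$.

\begin{theorem}\label{main}
Let $p>2$. There exist $H$, $\Xi$, the generator $A$ of a contraction semigroup and a Hilbert-Schmidt
operator $B$ satisfying Hypothesis \ref{hyp} with $\alpha=1/2$, and $\psi\in C^1(\Xi)$ satisfying
(\ref{growth}), with the following property. For every increasing $\omega:(0,\infty)\to(0,\infty)$
with $\omega(0+)=0$ there is $\phi\in UC_b(H)$, $\|\phi\|_\infty\le1$, such that
\begin{equation}\label{bad}
\limsup_{\eta\to0\text{ in }\Xi}\frac{|v^\phi(0,B\eta)-v^\phi(0,0)|}{\omega(|\eta|)}=\infty ,
\end{equation}
and (\ref{pde}) has no mild solution on any interval $[t_0,1]$, $0\le t_0<1$.
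\end{theorem}

In this section the coefficients depend on time. They are made autonomous in Section \ref{sproof}.

\subsection{Registers}

Fix an integer $J\ge12$ such that
\begin{equation}\label{J}
\frac{J+12}{J-11}\le p-1 .
\end{equation}
Unless otherwise stated, $C$ denotes constants depending only on $J$. For $s_0,s\in[0,1]$ put
$q_{s_0}(s)=\big(1-(1-(s-s_0)^2)^{n_0}\big)^{3J}$. Since $0\le1-q_{s_0}(s)\le3Je^{-n_0(s-s_0)^2}$, we
can fix $n_0\ge2$ so that
\begin{equation}\label{q}
\|q_{s_0}-1\|_{L^2(0,1)}\le\tfrac1{10},\qquad |q_{s_0}(s)|\le C|s-s_0|^{6J}.
\end{equation}
Let $d=6Jn_0+1$, and let $V\subset L^2(0,1)$ be the space of polynomials of degree less than $d$. We
write $\one$ for the constant polynomial $1$, and define $e_s\in V$ by $\<e_s,f\>=f(s)$.

Let $M$ be an even integer, large in terms of $J$. To each \emph{level} $j=0,\dots,J$ we associate
\[
\ell_j=M^{2(j-J)},\qquad r_j=M^6\sqrt{\ell_j},\qquad R_j=Mr_j,\qquad K_j=M^{J-j+10}.
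\]
A \emph{period} of level $j$ has length $\ell_j$. It is divided into $M$ equal \emph{rounds}, and each
round into $M$ equal \emph{slots}. A drift $K_j$ acting during a slot of level $j$ produces the
displacement $R_{j+1}$.

A \emph{register} of level $j$ has a birth time $t_b\ge0$ and a starting time $t_*\ge t_b$. Its period
number $i\ge0$ is $[t_*+i\ell_j,t_*+(i+1)\ell_j)$. We count $[t_b,t_*)$ as part of period $0$ and of
its first round. If $t'$ and $t''$ are the ends of the period and of the round containing $t$, set
\[
w(t)=w_1(t)w_2(t),\quad
w_1(t)=\min\Big\{1,\frac{2(t'-t)}{\ell_j}\Big\}^d,\quad
w_2(t)=\min\Big\{1,\frac{2M(t''-t)}{\ell_j}\Big\}^d .
\]
The state space of the register is $V^{\otimes n}$, where $n=2/\ell_j$. Let $o=\one^{\otimes n}$ and
$E_i=V^{\otimes i}\otimes\one^{\otimes(n-i)}$. The state satisfies $dU_t=\sigma(t)\,dW_t$, where $W$
is a Brownian motion in $V^{\otimes n}$ and $\sigma$ is defined on $[0,2]$ as follows.
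\begin{itemize}
\item Before $t_b$, $\sigma=0$.
\item In period $0$, $\sigma(t)$ is $w(t)$ times the orthogonal projection on $o$.
\item In period $i\ge1$, $\sigma(t)$ vanishes on $E_{i-1}^\perp$. If $s\in[0,1)$ is the elapsed
fraction of the period,
\[
\sigma(t)\big(m\otimes\one^{\otimes(n-i+1)}\big)=w(t)\,m\otimes e_s\otimes\one^{\otimes(n-i)},
\qquad m\in V^{\otimes(i-1)}.
\]
\end{itemize}
The initial state will be a multiple of $o$, so $U_t\in E_i$ until the end of period $i$. The
\emph{main coordinate} $u_t=\<U_t,o\>$ satisfies $du_t=w(t)\,d\<W_t,o\>$ after $t_b$.

\begin{lemma}\label{mean}
For every register, every $m$, and $0\le t<t+\delta\le2$,
\[
|\sigma(t)^*m|^2\le\frac C\delta\int_t^{t+\delta}|\sigma(y)^*m|^2dy .
\]
\end{lemma}

\begin{proof}
We may assume $t\ge t_b$. Let $m_i$ be the projection of $m$ on $E_i$, so that $|m_i|$ is
nondecreasing. View $m_i$ as a vector valued polynomial in its $i$-th variable, constant if $i=0$. In
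period $i$ we have $|\sigma^*m|=w\mu$, where $\mu=|m_i(s)|\le C|m_i|$. We apply the Remez inequality
to the polynomial $\mu^2$. On at least half of any subinterval $I$ of the period,
$\mu\ge C^{-1}\max_I\mu$. If $I$ has length $a\ell_j$ with $a\le1$, then also
$\max_I\mu\ge C^{-1}a^d|m_i|$.

We claim that $w_1\mu\ge C^{-1}(w_1\mu)(t)$ on a subset of $[t,t+\delta]$ of measure $\delta/12$. If
$t'-t\ge\delta/2$, take $I=[t,t+\delta/4]$, where $w_1\ge2^{-d}w_1(t)$. Otherwise put
$a=\frac12\min\{1,\delta/\ell_j\}$, so that $(w_1\mu)(t)\le Ca^d|m_i|$. Consider the initial intervals
of length $a\ell_j$ of the later periods. On them $w_1=1$, and those contained in $[t,t+\delta]$ have
total length at least $\delta/6$. The claim follows.

Finally, cut $[t,t+\delta]$ at the ends of the rounds. On the first $23/24$ of each piece,
$w_2\ge24^{-d}w_2(t)$. Thus $w\mu\ge C^{-1}(w\mu)(t)$ on a set of measure $\delta/24$.
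\end{proof}

\subsection{Blocks and games}

A \emph{block} with parameter $M$ is a family of at most $M^C$ registers, with independent Brownian
motions. We write $U_t$ also for the state of the whole block. A \emph{reading} is the value of a main
coordinate at a prescribed time. There are three kinds of registers.
\begin{itemize}
\item A \emph{cell} of level $j+1$ is attached to a slot
$[n\ell_jM^{-2},(n+1)\ell_jM^{-2})\subset[0,1]$ of level $j$. It is born at the beginning of the slot,
and $t_*$ is the first multiple of $\ell_{j+1}$ not smaller than the end of the slot. It is read once,
at the end of its period $0$.
\item An \emph{account} has $t_b=t_*=0$. It is read at the end of each period.
\item There are four \emph{dice}, of level $0$, with $t_b=0$ and
$t_*/\ell_0\in\{1,\frac32\}+\{0,\frac1{2M}\}$. They are read at the end of each period. At every time,
at least one of them has $w=1$.
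\end{itemize}
Reading times larger than $1$ are replaced by $1$. In particular all readings of level $J$ take place
at time $1$. The first die starts from $4\iota R_0\,o$, where $\iota\in\{-1,0,1\}$. All other
registers start from $0$.

Our generators depend on a register $a$ only through the component $z^a$ of $z$ along its vector $o$.
To each slot of each level $j<J$ we attach one cell, called a \emph{clock}, and we put
\[
c(t,z)=\sum_{j<J}K_jz^{a(j,t)},
\]
where $a(j,t)$ is the clock of the slot of level $j$ containing $t$. For $1\le j\le J$, let
$\varrho^j$ be the minimum of $\min\{1,(8u/R_j-5)_+\}$ over the readings $u$ of the clocks of level
$j$. Put $\varrho=\varrho^1\cdots\varrho^J$. Thus $\varrho$ certifies that the clocks have run at a
large fraction of their full speed.

Let $c'$ and $\varrho'$ be the same objects for the next block, whose parameter is $4M$. Let
$z^{\rm dice}$ be the sum of the four components of the dice. Define
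\[
L=M^{J-11}=\frac1{M^4R_0},\qquad g(z)=K_0(|z^{\rm dice}|-L)_+,\qquad
\kappa(t,z)=[c'(t,z)]_{g(z)},
\]
where $[s]_g=\max\{-g,\min\{s,g\}\}$.

The previous blocks enter through an \emph{outer datum}. This consists of an independent cylindrical
Wiener process $W^{\rm out}$, of bounded functionals $\xi_0$ and $\rho_0\in[0,1]$ of $W^{\rm out}$,
and of a function $F(t,z^{\rm out},s)$. We require $F$ to be Lipschitz in $z^{\rm out}$, nondecreasing
and $1$-Lipschitz in $s\in\R$, with $F(\cdot,0,0)$ bounded. We abbreviate it to $F(s)$.

The next proposition trades the path dependent certificate $\varrho$ for a function of the final state
and the finer certificate $\varrho'$.

\begin{proposition}\label{block}
There exist a block, a function $h(t,z)$, and Borel functions $\Phi^0,\Phi^1$ with $\Phi^1\ge0$ and
$|\Phi^0|+\Phi^1\le1$, with the following properties.
\begin{enumerate}
\item $c+h$ is $CM^{J+12}$-Lipschitz in $z$. It is a finite sum of terms $1_I(t)\,\varphi(z)$, where
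$I$ is a slot and $\varphi$ is a Lipschitz function of one or two components $z^a$ with
$\varphi(0)=0$. The slots of the terms involving a given register are disjoint.
\item Let $|\nu|+|\mu|\le1$ and $\zeta=\nu+\mu\varrho'$. Put $\zeta_0=\nu+\mu$ and
$\zeta_{\pm1}=\pm1$. For every outer datum and every $\iota$,
\[
\Big|\cale\big[F(c+h)+\kappa;\ \xi_0+\rho_0\big(\Phi^0(U_1)+\Phi^1(U_1)\zeta\big)\big]
-\cale\big[F(c);\ \xi_0+\rho_0\varrho\,\zeta_\iota\big]\Big|\le\frac CM .
\]
\end{enumerate}
\end{proposition}

The proof takes the rest of this section. A \emph{game} is a pair $(h,\Phi)$ of the following kind.
First, $\Phi=\Phi^0+\Phi^1\zeta$, where $\Phi^0,\Phi^1$ satisfy the above bounds but may depend on the
readings as well as on $U_1$. Second, $h$ is $M^{2J+1}$-Lipschitz, does not depend on the clocks,
depends on a cell only during its slot, and satisfies
\begin{equation}\label{freeze}
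|h(t,z)|\le K_0\sum|z^a| ,
\end{equation}
the sum being over the cells, other than clocks, whose slot contains $t$.

A \emph{perturbation} changes each reading of level $i$ in $\Phi^0,\Phi^1$ by at most $r_i$. It leaves
the arguments $U_1$ and $\zeta$ unchanged. Let $\Phi^+$ and $\Phi^-$ be the supremum and the infimum
of $\Phi$ over perturbations; they are universally measurable. Define
\[
\calv_j^\pm(h,\Phi)=\cale\big[F(c+h)+\kappa;\ \xi_0+\rho\,\Phi^\pm\big],
\qquad \rho=\rho_0\varrho^{j+1}\cdots\varrho^J .
\]

We now explain how such values are estimated. Let $(Y',Z')$ solve a BSDE whose generator has some new
terms. Let $(Y,Z)$ be a reference solution without them, so that $Z$ vanishes on the new registers. We
can write
\[
F(t,Z'^{\rm out},s')-F(t,Z^{\rm out},s)=\<\gamma^{\rm out},Z'^{\rm out}-Z^{\rm out}\>+\theta_t(s'-s),
\qquad\theta_t\in[0,1].
\]
The old terms are linearized by their Lipschitz property. In particular the clocks receive the drifts
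$\theta_tK_j$. The new terms are built from affine functions by maxima and minima.

For an upper bound, we select predictably one argument of each minimum, and call this Min's strategy.
In each maximum we then take the argument which is largest at $Z'$. These are the moves of the
opponent, Max, and nothing is assumed about them. The resulting affine functions $\<\gamma,z\>+n$ give
a drift $\gamma$ and a \emph{payment} at rate $n$ from Min to Max. Both are multiplied by $\theta_t$
if the term is inside $F$. We then apply (B1). For a lower bound the roles are exchanged. In both
cases the player whose strategy we select is called \emph{honest}.

Under $\Q$, outside an event of probability at most $M^Ce^{-M/C}$, the martingale part of each main
coordinate of level $i$ varies by at most $r_i$ on all intervals of length $3\ell_i$. We will exclude
a few more events of this size. The payments, the differences of final conditions, and the debts and
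martingales below all have $L^2(\Q)$ norm at most $M^C$. So the excluded events contribute less than
$1/M$, uniformly in the outer datum. \emph{All pathwise statements below are made outside these
events.}

A slot of level $j$ is \emph{slow} if the mean of $\theta$ on it is less than $1/2$. Its clock then
reads less than $5R_{j+1}/8$. Therefore
\begin{equation}\label{slow}
\text{if some slot of level $j$ is slow, then }\varrho^{j+1}=0 .
\end{equation}

Finally, a \emph{test} is an inequality between readings, with a date and an owner. The referee goes
through a list of tests in order of date. The first failure sets $\Phi=1$ if its owner is Min, and
$\Phi=-1$ if its owner is Max.

\subsection{Payments}

We describe a device which makes Min pay to Max a \emph{debt} $S_t$, computed from the readings. The
debt may be large, but it must vary slowly.

Fix $j<J$, and write $\ell=\ell_{j+1}$, $R=R_{j+1}$, $K=K_j$. Let $I_n$ be the first slot of level $j$
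in $[(n-1)\ell,n\ell)$. We add two accounts of level $j+1$, with main coordinates $u^-$ for Min and
$u^+$ for Max. For each $n$ we attach to $I_n$ two cells $f^-$ and $f^+$, the \emph{flags} of Min and
Max. For $t\in I_n$ we add to $h$ the terms
\begin{equation}\label{pay}
\max\Big\{Kz^{f^+},\min\big\{0,K(z^-+\tfrac1R)\big\}\Big\}
+\min\Big\{Kz^{f^-},\max\big\{0,K(z^+-\tfrac1R)\big\}\Big\}.
\end{equation}
They satisfy (\ref{freeze}). The accounts have $w=1$ on $I_n$. So a player can raise his account,
paying $1/R$ per unit, and his opponent can block this only by raising his own flag. The targets are
\[
T_n^+=\frac{2n}M,\qquad T_n^-=\frac{2n}M+S_{(n-1)\ell}.
\]
Each player owns two tests for each $n$. His flag must read at most $R/8$, with date the end of $I_n$.
His account must satisfy $u^\pm_{n\ell}/R\ge T_n^\pm-3/M$, with date $n\ell$.

Let $\tau$ be the first time, possibly $\infty$, at which one of the following happens:
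\begin{itemize}
\item[(a)] a slow slot of level $j$ ends;
\item[(b)] the opponent's flag exceeds $R/4$ at the end of some $I_n$;
\item[(c)] the opponent's account satisfies $u_{n\ell}/R<T_n-6/M$.
\end{itemize}
The honest player never blocks. In $I_n$ he pays until $u/R$ reaches his target, and after $\tau$ he
does not pay. Let $N_t$ be the net payment produced by (\ref{pay}) up to time $t$. Processes at $\tau$
are evaluated at $\tau\wedge1$.

\begin{lemma}\label{lpay}
Let $S$ be adapted, with $S_0=0$ and $|S_t-S_s|\le1/M$ for $s\le t\le\tau$, $t-s\le\ell$. Suppose that
under every perturbation, as long as no test has failed, the debt computed by the referee is within
$1/M$ of $S$.
\begin{enumerate}
\item Suppose no slot of level $j$ is slow. Under every perturbation, as long as no test has failed,
the honest player passes his tests dated up to $\tau+\ell/2$, and the tests corresponding to (b) and
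(c) fail.
\item $\E^\Q N_1\le\E^\Q S_\tau+C/M$ if Min is honest, and $\E^\Q N_1\ge\E^\Q S_\tau-C/M$ if Max is
honest.
\end{enumerate}
The same holds if $\tau$ is replaced by an earlier stopping time.
\end{lemma}

\begin{proof}
Up to $\tau$, each target increases by an amount in $[1/M,3/M]$ per period, while the noise moves
$u/R$ by at most $1/M$. By induction, the honest account satisfies $u/R\le T_n+1/M$ between times
$(n-1)\ell$ and $n\ell$. Suppose $I_n$ ends before $\tau$. Then $K\int_{I_n}\theta\ge R/2$, and at
most $R/4+R/M$ of this is blocked. So the honest player reaches his target, and $u/R\ge T_n-1/M$ at
time $n\ell$. His flag has no drift. A perturbation changes $u/R$ by at most $1/M$, and point 1
follows.

The difference $N-(u^--u^+)/R$ is a martingale starting from $0$. Let $(n-1)\ell<\tau\le n\ell$. At
time $\tau$ the honest account has $u/R\le T_n+1/M$. The opponent's account has $u/R\ge T_n-C/M$,
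because (c) did not occur at $(n-1)\ell$ and its drift is nonnegative. Also
$|T_n^--T_n^+-S_\tau|\le1/M$. This proves point 2 for $N_\tau$. After $\tau$ only the opponent pays.
\end{proof}

\subsection{The game of the dice}

Our first game uses readings at early times. It forces the players to let the next clocks run.

Let $S_t$ be $L$ times the sum of the latest readings of the dice, a die counting as $0$ before its
first reading. Let $h$ be given by (\ref{pay}) with $j=0$. To the tests of that device we add two
tests at each reading of a die, concerning the increment since its previous reading (or since the
value $0$). Min's test requires the increment to be at most $R_0$. Max's test requires it to be at
least $-R_0$. If no test fails, $\Phi=\zeta$.

\begin{lemma}\label{ldice}
For this game,
$\big|\calv_0^\pm(h,\Phi)-\cale[F(c);\xi_0+\rho_0\varrho\,\zeta_\iota]\big|\le C/M$.
\end{lemma}

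\begin{proof}
The new terms are $h$ and $\kappa$. Since $\calv_0^-\le\calv_0^+$, it suffices to bound $\calv_0^+$
from above and $\calv_0^-$ from below.

Let $\iota=0$ and let Min be honest. We add one more event to (a)--(c): some die has fallen by $2R_0$
since its latest reading. Min uses
\[
\kappa\le\max\{c',K_0(L-z^{\rm dice})\}\quad\text{before }\tau,\qquad
\kappa\le\max\{c',0\}\quad\text{after }\tau .
\]
So at each time before $\tau$ there are two possibilities. Either the next clocks run at full speed,
or each die has drift $-K_0w$ and Min pays at rate $K_0L$. Let $b_t$ be the time spent in the second
regime. As one die has $w=1$, the process $L\sum_{\rm dice}u_t+K_0Lb_t$ is a supermartingale.

Up to $\tau$, the jumps of $S$ and its distance from $L\sum_{\rm dice}u_t$ are at most
$CLR_0=CM^{-4}$. There are at most $CM^2$ readings in a time $\ell_1$. Hence Lemma \ref{lpay} applies,
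and the expected total payment satisfies
\[
\E^\Q[N_1+K_0Lb_\tau]\le\E^\Q[S_\tau+K_0Lb_\tau]+C/M\le C/M .
\]

It remains to check that $\rho\,\Phi^+\le\rho\,\zeta_0$. By (\ref{slow}) we may assume that no slot of
level $0$ is slow. The dice have nonpositive drift, so Min passes his tests on them. If $\tau<\infty$,
then under every perturbation some test dated at most $\tau+3\ell_0$ fails. By Lemma \ref{lpay} the
first failure is Max's, so $\Phi^+=-1$.

If $\tau=\infty$, Min passes all his tests, so $\Phi^+\le\zeta$. No die has fallen by $2R_0$ between
two readings. Hence on any interval of length $\ell_0$ the increment of $b$ is at most
$CR_0/K_0=C\ell_0M^{-3}$. The shortest slots of the next block have length $4^{-2J-2}\ell_0M^{-2}$. So
each of its clocks runs during at least $7/8$ of its slot. Thus $\varrho'=1$ and $\zeta=\zeta_0$, and
(B1) gives the upper bound. The lower bound is symmetric: it uses
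$\kappa\ge\min\{c',K_0(z^{\rm dice}-L)\}$ before $\tau$ and $\kappa\ge\min\{c',0\}$ afterwards.

Let $\iota=1$. The upper bound follows by comparison, since $\Phi\le1$ and the new terms vanish along
the reference solution. For the lower bound, Max never pays or blocks, and uses
$\kappa\ge\min\{c',0\}$. The payments are then nonnegative and the dice have no drift. Min fails his
test on the first reading of the first die. This happens before any account is tested, and Max passes
all his other tests. So $\Phi^-=1$. The case $\iota=-1$ is symmetric.
\end{proof}

\subsection{Removing the readings}

A \emph{class} of level $j$ is a single die if $j=0$, and the set of all registers of level $j$ if
$j\ge1$. The periods of a class lie on a common grid. The next lemma is the central step.

\begin{lemma}\label{lstep}
Let $(h,\Phi)$ be a game, and fix a class of level $j<J$. By adding registers of level $j+1$ one
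obtains a game $(\tilde h,\tilde\Phi)$ which uses no reading of the class at times $t<1$, and such
that, for all outer data, $\zeta$ and $\iota$,
\[
\calv_j^+(\tilde h,\tilde\Phi)\le\calv_j^+(h,\Phi)+C/M,\qquad
\calv_j^-(\tilde h,\tilde\Phi)\ge\calv_j^-(h,\Phi)-C/M .
\]
\end{lemma}

The Lipschitz bound required of $\tilde h$ is checked in Subsection \ref{scount}, for the games to
which the lemma is applied. It is not used in the proof.

\begin{proof}
Put $D=M^5\sqrt{\ell_j}=r_j/M$ and $\varepsilon=M^{-4J}$. Periods and rounds are those of the grid of
the class. There are at most $M^{2J+1}$ rounds in $[0,1]$.

\smallskip\noindent\emph{Step 1: messages.}
In each round contained in $[0,1]$, Min sends a message in the next to last slot, and Max sends one in
the last slot. Let $s_0$ be the elapsed fraction of the period at the beginning of the round.
\begin{itemize}
\item Min sends a \emph{report} $\hat I\in V$, with $|\hat I|\le\sqrt{\ell_j}$ and
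$\hat I\perp q_{s_0}$. If the round ends a period at a time $t<1$, he adds a \emph{claim} in
$[-M^{3J},M^{3J}]$ for each reading of the class at time $t$.
\item Max sends a \emph{bet} $\beta\in V$ for the next round, with $|\beta|\le4/D$. If the round ends
a period at a time $t<1$, he adds a unit vector $m'\in V$, and he may \emph{challenge} one of the
claims just made.
\end{itemize}
Messages are coded by strings of signs. Every string codes an admissible message, and every admissible
message is coded with accuracy $\varepsilon$. In a round with $n$ claims, $C(n+1)\log M$ signs
suffice.

For each sign we attach a new cell $a$ to the slot. During the slot we add to $h$ the term $-K_j|z^a|$
if the sender is Min, and $K_j|z^a|$ if it is Max. The referee uses the sign of the reading. The
sender owns a test, dated at the end of the slot, requiring the reading to have modulus at least
$R_{j+1}/4$.

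In the analysis we decode messages from the signs of the cells at the end of their slot. Under any
perturbation, the referee finds the same sign in each cell which passes its test. In a slot which is
not slow, the honest player writes the signs he wants and passes these tests.

\smallskip\noindent\emph{Step 2: the new game.}
Only the first challenge counts. Suppose it concerns a register with state $U$, at the end of its
period $i$. Put $m=\one^{\otimes i}$, and define $\bar U_t\in V$ by
\[
\<\bar U_t,f\>=\<U_t,\,m\otimes f\otimes\one\otimes\dots\otimes\one\>,\qquad f\in V.
\]
At the time of the challenge, $\bar U$ is the true reading times $\one$. Let $\hat U$ start from the
claim times $\one$. At the end of each later round, $\hat U$ increases by $\hat I$, and the debt $S$,
which is $0$ until then, increases by $\<\beta,\hat I\>$.

At the end of each later period before time $1$, we then replace $m$ by $m\otimes m'$ and $\hat U$ by
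$\<\hat U,m'\>\one$. The next tensor factor has not yet received any noise, so $\bar U$ becomes
$\<\bar U,m'\>\one$ as well. Within a period,
\begin{equation}\label{ubar}
d\bar U_t=w(t)\,e_s\,d\<W_t,m\otimes\one\otimes\dots\otimes\one\>.
\end{equation}
The \emph{discrepancy} is $\Delta=\bar U-\hat U$. Its final value $\Delta_1$ is a function of $U_1$
and of the messages.

We add a new payment device (\ref{pay}) for the debt $S$. The jumps of $S$ are at most $4M^{-5}$, and
there are at most $M^3+1$ of them in a time $\ell_{j+1}$, so Lemma \ref{lpay} applies. This completes
the definition of $\tilde h$, which satisfies (\ref{freeze}).

The new referee first goes through the new tests. If none fails and there is no challenge,
$\tilde\Phi$ is $\Phi$ evaluated with the claims in place of the corresponding readings. If none fails
and there is a challenge, $\tilde\Phi=1$ when $|\Delta_1|>D$, and $\tilde\Phi=-1$ otherwise.

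\smallskip\noindent\emph{Step 3: the reference solution.}
Let Min be honest. Until the challenge we use as reference the solution which defines
$\calv_j^+(h,\Phi)$. After it we use the solution with generator $F(c)$ and final condition
$\xi_0-\rho$. The $Z$ of the latter has only outer components and components on the clocks of the
block. By (\ref{freeze}) and $|\kappa|\le|c'|$, it also solves the BSDE with generator
$F(c+h)+\kappa$. By comparison it lies below the first reference. Applying (B1) before and after the
challenge gives
\begin{equation}\label{ref}
\calv_j^+(\tilde h,\tilde\Phi)-\calv_j^+(h,\Phi)\le\E^\Q\big[\rho(\tilde\Phi^+-\Psi)+N_1\big],
\end{equation}
where $\Psi=-1$ if there is a challenge, and $\Psi=\Phi^+$ if there is none. If Max is honest, we get
the reverse inequality for $\calv_j^-$ and $\tilde\Phi^-$, with $\Psi=1$ or $\Psi=\Phi^-$.

After the challenge, the old terms $h$ and $\kappa$ vanish at the reference. So we can linearize them
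by means of (\ref{freeze}) and $|\kappa|\le|c'|$. This gives a drift only to cells during their slot.
\emph{Hence the challenged register has no drift after the challenge.} Let $\Gamma$ be the stochastic
integral of the current bet against (\ref{ubar}), starting at the challenge. Then $\Gamma$ is a
$\Q$-martingale.

Let $I$ be the increment of (\ref{ubar}) over a round. By Gaussian tail bounds we may assume the
following.
\begin{itemize}
\item During a round, $\bar U$ moves by at most $\sqrt{\ell_j}/2$, since the variance is at most
$C\ell_j/M$.
\item $I$ is within $\varepsilon$ of $q_{s_0}^\perp$, since $|\<e_s,q_{s_0}\>|\le CM^{-6J}$ during the
round, by (\ref{q}).
\item During the last two slots of a round, $\bar U$ and the main coordinates about to be read move by
at most $\varepsilon$. Indeed $w\le(4/M)^d$ there, and their drifts are at most $M^{2J+2}w$.
\item The readings of the class lie in $[-M^{3J},M^{3J}]$.
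\end{itemize}
By the third point, the quantities needed for a message are known, up to $C\varepsilon$, when its slot
begins.

By (\ref{slow}), in estimating $\rho(\tilde\Phi^\pm-\Psi)$ we may assume that no slot of level $j$ is
slow. Step 1 and Lemma \ref{lpay} then leave two possibilities for each perturbation. Either the first
failed test is the opponent's, and $\tilde\Phi$ takes the value most favourable to the honest player.
Or no test fails, $\tau=\infty$, and the referee decodes all messages as we do.

\smallskip\noindent\emph{Step 4: Min is honest.}
He makes truthful claims and reports $\hat I=I+O(\varepsilon)$. Then $|S_\tau-\Gamma_\tau|\le C/M$, so
$\E^\Q N_1\le C/M$ by Lemma \ref{lpay}. Suppose no test fails. Without a challenge, the claims are a
perturbation of the readings, so $\tilde\Phi\le\Phi^+$. With a challenge, allowing for a last
incomplete round,
\[
|\Delta_1|\le C\varepsilon M^{2J+1}+\sqrt{\ell_j}\le D,
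\]
so $\tilde\Phi=-1$. Thus $\rho(\tilde\Phi^+-\Psi)\le0$, and (\ref{ref}) gives the first inequality.

\smallskip\noindent\emph{Step 5: Max is honest.}
He challenges the first claim which differs from the current main coordinate by more than $r_j/2$. If
he never does and no test fails, the claims are a perturbation of the readings, so
$\tilde\Phi\ge\Phi^-$. After a challenge he uses the function
\[
G(y)=1-\big(1+|y|^2/D^2\big)^{-1/2},\qquad y\in V.
\]
We have $|\nabla G|\le1/D$, $|y||\nabla G(y)|\le1$ and $\|\nabla^2G\|\le C/D^2$. At the challenge
$|\Delta|\ge MD/3$, so $G(\Delta)\ge1-3/M$.

The second derivative of $G$ at $y$ in the direction $f$ has the sign of
\begin{equation}\label{hess}
(D^2+|y|^2)|f|^2-3\<y,f\>^2 .
\end{equation}
Suppose $y$ is within $D/10$ of the line $\R\one$, and $f\perp q_{s_0}$. By (\ref{q}),
$|\<\one,f\>|\le|f|/10$. So $|\<y,f\>|\le(|y|/10+D/5)|f|$, and (\ref{hess}) is nonnegative. Thus, near
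the line $\R\one$, $G$ is convex in all the directions available to the noise and to the reports of a
round.

The discrepancy starts each period on that line, and moves by at most $3M\sqrt{\ell_j}\le D/20$ during
the period. Therefore, whatever Min reports,
\[
G(\Delta+I-\hat I)\ge G(\Delta)+\<\nabla G(\Delta),I-\hat I\>-C\varepsilon/D ,
\]
where $\Delta$ is taken at the beginning of the round. Max bets $\beta=4\nabla G(\Delta)$. At the end
of a period he chooses $m'=\Delta/|\Delta|$, or any unit vector if $\Delta=0$. This leaves $G(\Delta)$
unchanged. Both choices use $\Delta$ known up to $C\varepsilon$, and are coded with accuracy
$\varepsilon$. The total error is at most $C\varepsilon M^J$ per round.

We sum over the rounds. If the challenge precedes $\tau$, we obtain
\[
S_\tau\ge\Gamma_\tau+4\big(1-G(\Delta_1)\big)1_{\{\tau=\infty\}}-C/M .
\]
Otherwise $S_\tau=\Gamma_\tau=0$. Let $\Omega_0$ be the event that there is a challenge, $\tau=\infty$
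and $|\Delta_1|\le D$. On $\Omega_0$ we have $4(1-G(\Delta_1))\ge2$. So Lemma \ref{lpay} gives
$\E^\Q N_1\ge2\Q(\Omega_0)-C/M$. On the other hand
$\rho(\tilde\Phi^--\Psi)\ge-2\cdot1_{\Omega_0}$. The reverse of (\ref{ref}) gives the second
inequality.
\end{proof}

\subsection{Proof of Proposition \ref{block}}\label{scount}

Start from the game of Lemma \ref{ldice}, and apply Lemma \ref{lstep} to each die. Then, for
$j=1,\dots,J$, proceed as follows. Replace $\Phi$ by $\varrho^j\Phi$, regarded as a function of the
readings, and pass from $\calv^\pm_{j-1}$ to $\calv^\pm_j$. A perturbation changes $\varrho^j$ by at
most $8/M$, so the values change by at most $8/M$. If $j<J$, apply Lemma \ref{lstep} to the class of
level $j$.

At the end all the readings which are used take place at time $1$, so $\Phi^0,\Phi^1$ are functions of
$U_1$. The value with final condition $\xi_0+\rho_0\Phi$ lies between $\calv_J^-$ and $\calv_J^+$.
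This proves point 2.

For point 1, only the Lipschitz constant remains to be checked. Let $\bar n_j$ be the largest number
of readings of a class of level $j$ at one time $t<1$. The cells of level $j+1$ read at such a time
are attached to slots in an interval of length $M^2\ell_j$. Hence $\bar n_0=1$ and
\[
\bar n_{j+1}\le M^4+CM^2(\bar n_j+M)\log M,\qquad\text{so}\qquad
\bar n_j\le M^{2j+2}(C\log M)^j .
\]
At any time, at most $M^{2j+4}$ cells of level $j+1$ are in their slot. Their terms have Lipschitz
constant at most $CK_jM^{j+2}=CM^{J+12}$ for the Euclidean norm. This bound holds at every stage, and
it is at most $M^{2J+1}$, as required of a game. \qed

\section{The superquadratic case: proof of Theorem \ref{main}}\label{sproof}

Let $M_k=4^{k-1}M_1$, with $M_1$ large. The index $k$ now refers to the block with parameter $M_k$.
Thus we have its state space $\calh_k$, its diffusion coefficient $\sigma_k(t)$, and
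$c_k,h_k,g_k,L_k,\varrho_k$. Put
\[
f_k=[c_k+h_k]_{g_{k-1}},\qquad \kappa_k=[c_k]_{g_{k-1}},\qquad\text{with }g_0=+\infty .
\]

\subsection{The forward equation}

Let
\[
\Xi=\bigoplus_kL^2(0,2;\calh_k),\qquad H=\bigoplus_k\{m\in H^1(0,2;\calh_k):m(2)=0\},
\]
each summand of $H$ having the norm $\|m'\|_{L^2}$. Let $e^{tA^*}m=m(\cdot+t)$, extended by zero. This
is a strongly continuous contraction semigroup, and so is its adjoint $e^{tA}$. Define
\[
(B^*m)^k(y)=\epsilon_k\,\sigma_k(y)^*m^k(y).
\]
The embedding of $H^1(0,2)$ in $L^2(0,2)$ is Hilbert-Schmidt. So $B$ is Hilbert-Schmidt if the numbers
$\epsilon_k>0$ are small enough. By Lemma \ref{mean} on $[y-t,y]$,
\[
\int_t^2|\sigma_k(y-t)^*m^k(y)|^2dy\le\frac Ct\int_0^t\int_s^2|\sigma_k(y-s)^*m^k(y)|^2dy\,ds .
\]
Multiplying by $\epsilon_k^2$ and summing gives (\ref{obs}) with $\alpha=1/2$.

Let $\chi_k\ge0$ be smooth, supported in $(0,\delta_k)$, with $L^2$ norm $1$. The number
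$\delta_k<M_k^{-2J}$ is chosen below. For $z\in\Xi$ and $t\in[0,1]$ put
\[
\pi^k_tz=\int\chi_k(y-t)z^k(y)\,dy,\qquad \beta_k(t)z=\int\chi_k(y-t)\sigma_k(y)z^k(y)\,dy .
\]
The processes $\int_0^\cdot\pi_t^k\,dW_t$ are independent standard Brownian motions. We use them to
drive the blocks, and denote the final state of block $k$ by $U^k_1$. We regard $f_k$ and $\kappa_k$
as generators on $\Xi$ by composing them with the maps $\pi^i_t$.

Let $X$ solve (\ref{ou}) with $X_0=B\eta$. Testing $X_1$ against
$\epsilon_k^{-1}\chi_k(\cdot-1)m$, with $m\in\calh_k$, shows that
\[
\tilde U^k=\beta_k(0)\eta+\int_0^1\beta_k(t)\,dW_t
\]
is a bounded linear function of $X_1$. We use only $\eta=0$ and $\eta=\pm\eta_k$, where
$\eta_k=4M_k^{7-J}\chi_k\,o$ and $o$ belongs to the first die of block $k$. Then $\beta_k(0)\eta$ is
the initial state of block $k$, with $\iota=\pm1$ if $\eta=\pm\eta_k$ and $\iota=0$ otherwise. Since
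$\sigma_k$ is bounded and piecewise continuous,
\begin{equation}\label{conv}
\|\tilde U^k-U_1^k\|_{L^2}\to0\qquad\text{as }\delta_k\to0 .
\end{equation}

\subsection{The Hamiltonian}

Call \emph{variables} of block $k$ the pairs $(a,I)$, where $a$ is a register and $I$ is the slot of a
term of $c_k+h_k$ involving $a$. For a die we take $I=[0,1]$. For $z\in\Xi$, let $z^a\in L^2(0,2)$ be
its component along the vector $o$ of $a$. Define two vectors indexed by the variables:
\[
y_k(t,z)_{a,I}=1_I(t)(\pi_t^kz)^a,\qquad
\bar y_k(z)_{a,I}=\|(z^a)_+\|_{L^2(I)}-\|(z^a)_-\|_{L^2(I)} .
\]
The map $\bar y_k$ is $\sqrt2$-Lipschitz and does not depend on $t$ or $\delta_k$. For all but
finitely many $t$, and uniformly for $m$ in bounded sets,
\begin{equation}\label{conv2}
\bar y_k(\beta_k(t)^*m)-y_k(t,\beta_k(t)^*m)\to0\qquad\text{as }\delta_k\to0 .
\end{equation}
Indeed the entries of both vectors converge boundedly to $1_I(t)(\sigma_k(t)^*m)^a$.

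By point 1 of Proposition \ref{block}, $c_k+h_k=s_k(y_k(t,z))$, where $s_k$ is the sum of all the
functions $\varphi$, each evaluated at its own variables. Consider $s_k$ on the union over $t$ of the
ranges of $y_k(t,\cdot)$. Two points of this union involve only the terms active at two times, so
$s_k$ is $CM_k^{J+12}$-Lipschitz there. Let $\bar s_k$ be an extension from this union to the whole
space with the same constant. Put
\[
\bar f_k(z)=\big[\bar s_k(\bar y_k(z))\big]_{g_{k-1}(\bar y_{k-1}(z))}.
\]
This function of $(z^{k-1},z^k)$ is $CM_k^{J+12}$-Lipschitz. It vanishes if $z^k=0$ and, for $k\ge2$,
if $|z|\le L_{k-1}/2$.

Let $\psi_k$ be an inf-sup convolution of $\bar f_k$ which is within $1/M_k$ of it and, for $k\ge2$,
vanishes for $|z|\le L_{k-1}/4$. Set $\psi=\sum_k\psi_k$. On bounded sets the sum is finite, so
$\psi\in C^1(\Xi)$. Since $L_{k-1}=(M_k/4)^{J-11}$ and the $M_k$ grow geometrically,
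\[
|\nabla\psi(z)|\le CM_1^{J+12}+C\sum_{k\ge2:\ L_{k-1}\le4|z|}M_k^{J+12}
\le CM_1^{J+12}+C|z|^{\frac{J+12}{J-11}} .
\]
By (\ref{J}), condition (\ref{growth}) holds.

\subsection{The final condition}

Let $\Phi^0_k,\Phi^1_k$ be Lipschitz approximations of the functions of Proposition \ref{block}, still
satisfying $\Phi^1_k\ge0$ and $|\Phi_k^0|+\Phi^1_k\le1$. Let $\lambda_k\in\{\frac12,1\}$ and
$\nu_k=\pm(1-\lambda_k)$; they are chosen below. Define the random maps of $[-1,1]$ into itself
\[
{\cal T}_k(\zeta)=\Phi^0_k(\tilde U^k)+\Phi_k^1(\tilde U^k)(\nu_k+\lambda_k\zeta),
\]
and, for $|\mu|\le1$,
\[
V_k(\mu,\eta)=\cale\Big[\sum_{i<k}\psi_i+\kappa_k;\
{\cal T}_1\circ\dots\circ{\cal T}_{k-1}(\mu\varrho_k)\Big].
\]

\begin{lemma}\label{lrec}
The approximations and the numbers $\delta_k$ can be chosen, independently of the $\lambda_i$ and
$\nu_i$, so that
\begin{align*}
|V_{k+1}(\mu,\eta)-V_k(\nu_k+\lambda_k\mu,\eta)|&\le C/M_k\qquad\text{if }\eta\ne\pm\eta_k,\\
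|V_{k+1}(\mu,\pm\eta_k)-V_k(\pm1,0)|&\le C/M_k .
\end{align*}
\end{lemma}

\begin{proof}
Take as $W^{\rm out}$ the first $k-1$ components of $W$. Take
$F(s)=\sum_{i<k}\psi_i+[s]_{g_{k-1}}$, and define $\xi_0,\rho_0$ by
${\cal T}_1\circ\dots\circ{\cal T}_{k-1}(\zeta)=\xi_0+\rho_0\zeta$. Proposition \ref{block} gives both
estimates, provided that in $V_{k+1}$ we use the Borel functions, $U^k_1$ and $f_k$ in place of the
Lipschitz functions, $\tilde U^k$ and $\psi_k$. We show that each replacement costs at most $C/M_k$.

The Lipschitz constants of the generators are bounded in terms of $k$, and the law of $U_1^k$ does not
depend on $\delta_k$. So by (\ref{stab}) we can choose $\Phi_k^0,\Phi_k^1$ close enough in $L^2$, for
the three values of $\iota$. Let $\Lambda_k$ be the sum of their Lipschitz constants. By (\ref{conv})
and (\ref{stab}), the second replacement is harmless for $\delta_k$ small. By (\ref{conv2}) we may
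also require
\[
\int_0^1\sup_{|m|\le\Lambda_k}\big|\bar y_k(\beta_k(t)^*m)-y_k(t,\beta_k(t)^*m)\big|\,dt
\le M_{k+1}^{-J-13}.
\]
Let $Z$ correspond to $V_{k+1}$. By (B2), its $i$-th component is $\beta_i(t)^*p_t^i$ with
$|p^i_t|\le\Lambda_i$, for $i\le k$. The last inequality, for the indices $k-1$ and $k$, gives
$\int_0^1|\psi_k(Z_t)-f_k(t,Z_t)|\,dt\le C/M_k$. We conclude by (\ref{stab}).
\end{proof}

Put $a_k=\lambda_1\cdots\lambda_{k-1}\ge2^{1-k}$. We may assume $\omega(r)\ge r$. Since
$|\eta_k|\to0$, we can take $\lambda_k=\frac12$ on an infinite set of indices so sparse that
\begin{equation}\label{ak}
a_k\to0,\qquad \limsup_ka_k/\omega(|\eta_k|)=\infty .
\end{equation}

Let $d_k=V_k(1,0)-V_k(-1,0)$. The first clocks always run at full speed, so $d_1\ge2-C/M_1$. If
$\lambda_k=\frac12$, choose the sign of $\nu_k$ so that $[\nu_k-\frac12,\nu_k+\frac12]$ is the half of
$[-1,1]$ on which $V_k(\cdot,0)$ has the larger increment. In all cases Lemma \ref{lrec} gives
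$d_{k+1}\ge\lambda_kd_k-C/M_k$. Therefore, for $M_1$ large,
\[
\frac{d_k}{a_k}\ge2-C\sum_i\frac{2^i}{M_i}\ge1 .
\]

The variable ${\cal T}_1\circ\dots\circ{\cal T}_{n-1}(0)$ equals $\phi_n(X_1)$, for a Lipschitz
function $\phi_n:H\to[-1,1]$. Since $\|\phi_{n'}-\phi_n\|_\infty\le a_n$ for $n'\ge n$, these
functions converge uniformly to some $\phi\in UC_b(H)$.

The process $Z$ corresponding to $V_n(0,\eta)$ has $Z^i=0$ for $i\ge n$. Along it $\kappa_n=0$, and
$|\psi_i|\le1/M_i$ for $i\ge n$. Hence $|v^{\phi_n}(0,B\eta)-V_n(0,\eta)|\le C/M_n$, and
$V_n(0,\eta)\to v^\phi(0,B\eta)$. Applying Lemma \ref{lrec} from $n$ down to $k$, we get
\[
|v^\phi(0,\pm B\eta_k)-V_k(\pm1,0)|\le C/M_k .
\]
It follows that
\[
v^\phi(0,B\eta_k)-v^\phi(0,-B\eta_k)\ge a_k-C/M_k\ge a_k/2 .
\]
Together with (\ref{ak}), this proves (\ref{bad}).

\subsection{Nonexistence of local mild solutions}

Suppose that $v$ is a mild solution on $[t_0,1]$. By Proposition \ref{uniq}, $v=v^\phi$ there. Fix
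$t_1\in(t_0,1)$. Constants may now depend on $t_0$, $t_1$ and $v$.

For $m\in H$ put $q(t)=|Q_t^{1/2}m|^2$. Inequality (\ref{obs}) reads $q'(t)\le c_0^2q(t)/t$, so
$q'(t_1)\le Cq(t_1-t_0)$. By duality, for every $\eta\in\Xi$ there is $\bar u\in L^2(t_0,t_1;\Xi)$
such that
\[
e^{t_1A}B\eta=\int_{t_0}^{t_1}e^{(t_1-s)A}B\bar u_s\,ds,\qquad\|\bar u\|_{L^2}\le C|\eta| .
\]
Let $X'$ solve (\ref{ou}) from $x+e^{t_0A}B\eta$ at time $t_0$. Let $X''$ solve it from $x$, with $dW$
replaced by $dW+\bar u\,ds$. Then $X'_{t_1}=X''_{t_1}$. On $[t_0,t_1]$, the processes $v(s,X'_s)$ and
$v(s,X''_s)$ solve BSDEs with the same final value and bounded $Z$, and their generators differ by
$\<\bar u_s,z\>$. By linearization,
\[
|v^\phi(t_0,x+e^{t_0A}B\eta)-v^\phi(t_0,x)|\le C|\eta|,\qquad x\in H .
\]
Now apply the first bound in (\ref{stab}) on $[0,t_0]$ to $v^{\phi_n}$, and let $n\to\infty$. This
gives $|v^\phi(0,B\eta)-v^\phi(0,0)|\le C|\eta|$, which contradicts (\ref{bad}). The proof of Theorem
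\ref{main} is complete. \qed

\begin{remark}
\rm The example can be written with $\Xi=H$ and $B=\sqrt Q$, as in \cite{Mas12}. Take $Q=BB^*$, and
write $B^*={\cal O}\sqrt Q$ with $\cal O$ a partial isometry. Replacing $\psi$ by
$\psi\circ{\cal O}$ leaves the semigroup and the equation unchanged.
\end{remark}

\end{document}
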